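# TIME-REVERSIBLE MARKOV CHAINS WITH SYMMETRIC PREDICTIVE DENSITIES AT EVERY HORIZON

Claude

*Autonomous unpublished manuscript*

We classify the real-valued, stationary, time-reversible Markov chains whose predictive densities are symmetric, about arbitrary centres, at every horizon. The chain is assumed ergodic and aperiodic, with a positive continuous marginal density and a Hilbert–Schmidt transition operator. No moments, and no model for the mean or the noise, are assumed. Either all forecasts have one fixed centre, or the chain belongs to one of three one-parameter families, up to an affine change of variable and an explicit involution of the current state. These are the Gaussian autoregression, a nonlinear chain with hyperbolic secant marginal, and a nonlinear chain with Cauchy marginal. Reversibility cannot be dropped: every compactly supported $C^2$ function is the conditional mean of a uniformly ergodic chain with exponential tails whose predictive densities are all symmetric.

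*Keywords:* Characterization; Conditional symmetry; Harmonic measure; Multi-step prediction; Nonlinear time series; Time reversibility

## 1 INTRODUCTION

This paper addresses two questions about the $m$-step predictive density $g_m(y|x)$ of a real-valued stationary Markov chain. First, which time-reversible chains have $g_m(\cdot|x)$ symmetric for all $m$ and $x$, when the centre may depend on both? Second, how far does such symmetry restrict the regression function when reversibility is dropped?

The questions arise from Hyndman and Yao (2002), who introduced a test for the symmetry of a conditional density with a view to interval forecasting. They applied it to a quadratic autoregression whose one-step densities are symmetric by construction, and found asymmetry three steps ahead. Skewed multi-step forecasts are a familiar feature of nonlinear models (Tong, 1990; Hyndman, 1995), whereas a linear autoregression with independent symmetric innovations has symmetric forecasts at every horizon. Other tests of conditional symmetry include those of Bai and Ng (2001), Delgado and Escanciano (2007) and Delgado and Song (2018). We know of no earlier description of the processes for which the null hypothesis holds at all horizons.

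Reversibility is the other symmetry commonly examined in economic series (Ramsey and Rothman, 1996). One might expect a chain with both symmetries, and with non-constant point forecasts, to be linear and Gaussian. Under conditions (C1)–(C3) below, we show that there are exactly two further families. One of them has moments of all orders.

The closest characterizations known to us prescribe a functional form. Weiss (1975) assumes a linear process and derives Gaussianity from reversibility. Bryc (2001) assumes linear regressions and quadratic conditional variances. The conditionally specified models of Arnold, Castillo and Sarabia (1999) place the conditional laws in given parametric families. Here the marginal law, the centres and the shapes of the forecasts are all unknown.

The proof uses the canonical expansion of Lancaster (1958) as $m\to\infty$. Its leading asymmetric term forces the score of the marginal density to be an eigenfunction. The third-order term gives differential equations with only three admissible marginals. The remaining terms then determine the transition density.

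Section 2 describes the three families and states the classification. Section 3 treats chains that need not be reversible, and Section 4 gives two examples. The classification is proved in the Appendix.

## 2 REVERSIBLE CHAINS WITH SYMMETRIC FORECASTS

Let $\{X_t\}$ have marginal density $f$, transition density $g=g_1$ and transition operator $Ph(x)=\int h(y)g(y|x)\,dy$.

### 2.1 Three Families

Fix $\rho\in(0,1)$ and write $\tau=\rho^m$. Let $\xi$ denote a standard Cauchy variable.

The **Gaussian chain** has $X_m\mid X_0=x\sim N(\tau x,1-\tau^2)$. Its eigenfunctions are the Hermite polynomials, with eigenvalues $\rho^k$.

Next, let $\{\Theta_t\}$ be the stationary random walk on the circle whose steps have the wrapped Cauchy density $(2\pi)^{-1}\sum_k\rho^{|k|}e^{ik\theta}$. The **Cauchy chain** is $X_t=\tan(\Theta_t/2)$. Its marginal is standard Cauchy, and its eigenfunctions are $\cos k\theta$ and $\sin k\theta$, with eigenvalues $\rho^k$.

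Given $\Theta_0=\theta$, the law of $e^{i\Theta_m}$ is the harmonic measure of the unit disc seen from $z=\tau e^{i\theta}$. Mapping the disc to the upper half-plane shows that $X_m$ is Cauchy with location $\operatorname{Re}w$ and scale $\operatorname{Im}w$, where $w=i(1-z)/(1+z)$. Thus, given $X_0=x$,
$$
X_m\overset d=\frac{4\tau x+(1-\tau^2)(1+x^2)\,\xi}{(1+\tau)^2+(1-\tau)^2x^2}.\tag{2.1}
$$
This calculus of Cauchy laws, and its use for Markov chains on the circle, are known; see McCullagh (1996) and Kato (2010).

The **secant chain** is $X_t=\log|\tan(\Theta_t/2)|$. It is Markov because the walk commutes with $\theta\mapsto-\theta$. Its marginal density is $1/(\pi\cosh y)$, and its eigenfunctions are $\cos k\theta$, with eigenvalues $\rho^k$, where $\cos\theta=-\tanh y$.

The log-modulus of a Cauchy variable with parameter $w$ has density
$$
\frac{s\cosh(y-c)}{\pi\{\sinh^2(y-c)+s^2\}},\qquad c=\log|w|,\quad s=\frac{\operatorname{Im}w}{|w|}.\tag{2.2}
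$$
Hence, for the secant chain started at $x$,
$$
X_m\overset d=\operatorname{artanh}\Big(\frac{2\tau\tanh x}{1+\tau^2}\Big)+\operatorname{arsinh}\Big(\frac{(1-\tau^2)\,\xi}{\{(1+\tau^2)^2-4\tau^2\tanh^2x\}^{1/2}}\Big).\tag{2.3}
$$

All three chains are reversible and have symmetric forecasts. Each may also be modified by an **admissible involution** $\sigma$.

- For the Gaussian and secant chains, these are $\sigma(x)=x$ and $\sigma(x)=-x$.
- For the Cauchy chain, they are the maps induced by $\theta\mapsto\theta$, $\theta\mapsto\theta+\pi$ and $\theta\mapsto\theta_0-\theta$, for any $\theta_0$.

Each $\sigma$ preserves $f$ and commutes with the transition operator. If $g^0$ is the original transition density, then $g^0(y|\sigma x)$ is therefore reversible, with symmetric forecasts $g_m^0(y|\sigma^mx)$.

### 2.2 The Classification

We use the following conditions.

**(C1)** The density $f$ is continuous and positive on $\mathbb R$.

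**(C2)** The pairs $(X_0,X_1)$ and $(X_1,X_0)$ have the same law.

**(C3)** The chain is ergodic and aperiodic, so that the only eigenfunctions of $P$ with eigenvalue $\pm1$ are constants. Moreover,
$$
\iint g(y|x)^2\,\frac{f(x)}{f(y)}\,dx\,dy<\infty .
$$

The integral in (C3) is the squared Hilbert–Schmidt norm of $P$. Its finiteness is the usual assumption in nonlinear canonical analysis (Lancaster, 1958; Darolles, Florens and Gouriéroux, 2004). All the chains of Section 2.1 satisfy (C1)–(C3).

**THEOREM 1** *Under (C1)–(C3), the following are equivalent.*

*(a) For almost every $x$ and every $m\ge1$, the density $g_m(\cdot|x)$ is symmetric about some point.*

*(b) For almost every $x$, it is symmetric about some point for infinitely many even $m$ and infinitely many odd $m$.*

*(c) After an affine change of variable, one of the following holds almost everywhere:*

- *(i) $g(y|x)=g(-y|x)$, so that every forecast is centred at zero;*
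- *(ii) $g(y|x)=g^0(y|\sigma x)$, where $g^0$ is the transition density of a Gaussian, secant or Cauchy chain with some $\rho\in(0,1)$, and $\sigma$ is an admissible involution.*

*Remark 1* In case (i), $X_t$ is a reversible chain of magnitudes multiplied by independent fair signs. Outside this case, a finite mean leaves only the Gaussian and secant families. Since the centres in (2.1) and (2.3) are bounded, an unbounded point forecast leaves only the Gaussian family.

*Remark 2* Suppose that (C1)–(C3) hold, that $f$ is not normal, hyperbolic secant or Cauchy, and that the one-step forecasts are not symmetric about a common point. The proof shows that, for a set of $x$ of positive probability, $g_m(\cdot|x)$ is asymmetric for all sufficiently large even $m$. The null hypothesis of Hyndman and Yao (2002) is then false at those states and horizons. The asymmetry decays as $m$ grows, and we make no claim about the power of a test.

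*Remark 3* Differentiability of $f$ and $g$ is not assumed, and eigenvalues may be repeated. Example 1 shows that symmetry at horizon one is not enough. We do not know whether some finite set of horizons suffices.

## 3 CHAINS THAT NEED NOT BE REVERSIBLE

Without (C2), symmetric forecasts are compatible with very general regression functions. The construction uses the action of holomorphic maps on harmonic measure, an idea applied to Cauchy laws by Letac (1977).

**THEOREM 2** *Let $\eta(x)=\int e^{itx}A(dt)$ be real-valued, where $A$ is a finite complex measure. In particular, $\eta$ may be any compactly supported $C^2$ function. There is a stationary, uniformly ergodic chain with exponentially decaying tails, satisfying (C1) and (C3), such that $\mathrm E(X_1|X_0=x)=\eta(x)$ and $g_m(\cdot|x)$ is symmetric for all $m$ and $x$.*

*Proof* Let $\|A\|$ be the total variation of $A$, and choose $L>2\|A\|$. On the strip $|\operatorname{Im}z|\le L$ put
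$$
\Phi(z)=\int\frac{e^{itz}}{\cosh(tL)}\,A(dt).
$$
This function is continuous, and holomorphic inside the strip. It satisfies
$$
|\Phi|\le2\|A\|,\qquad \Phi(\bar z)=\overline{\Phi(z)},\qquad \operatorname{Re}\Phi(x\pm iL)=\eta(x).
$$
Define a chain on the boundary by taking $Z_{t+1}$ to be the exit point of planar Brownian motion started at $\Phi(Z_t)$. By conjugation symmetry, $X_t=\operatorname{Re}Z_t$ is Markov.

If $H$ is the bounded harmonic extension of a bounded continuous boundary function, then $H\circ\Phi$ is again bounded and harmonic. By induction, the law of $Z_m$ given $Z_0$ is harmonic measure seen from the iterate $\Phi^{\circ m}(Z_0)$. The strip is invariant under reflection in any vertical line. Hence $X_m$ is conditionally symmetric about $\operatorname{Re}\Phi^{\circ m}(Z_0)$, which equals $\eta(X_0)$ when $m=1$.

The logarithm maps a half-plane to a strip, so $\pi X_1/(2L)$ has a conditional density of the form (2.2). Here $c$ is bounded and $s$ is bounded away from zero. Thus $g(y|x)$ lies between two positive multiples of $1/\cosh\{\pi y/(2L)\}$, uniformly in $x$, and is continuous in $y$. The remaining assertions follow. ∎

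## 4 EXAMPLES

*Example 1* For $a\ne0$, let $(X_0,X_1)$ have density proportional to
$$
\exp\{-(x^2y^2+x^2+y^2-2axy)/2\}.
$$
This is a normal conditionals distribution (Arnold, Castillo and Sarabia, 1999). The resulting chain satisfies (C1)–(C3), and its one-step forecasts are normal with mean $ax/(1+x^2)$. Its marginal density is proportional to
$$
(1+x^2)^{-1/2}\exp\{-x^2/2+a^2x^2/(2+2x^2)\},
$$
which is not among the three permitted. By Remark 2, symmetry fails at longer horizons.

*Example 2* The quadratic model of Hyndman and Yao (2002) has regression function $0.23x(16-x)$. On any bounded interval this agrees with a compactly supported $C^2$ function. Theorem 2 gives a chain with that regression function on the interval, with different and state-dependent noise, whose forecasts are all symmetric. Curvature of the regression function therefore does not by itself force multi-step asymmetry.

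## 5 APPENDIX: PROOF OF THEOREM 1

Mixtures of even densities are even, so Section 2.1 shows that (c) implies (a). Clearly (a) implies (b). We assume (b) and prove (c). Odd horizons are used only in the last step.

### 5.1 An Expansion at Long Horizons

Write $\mathrm Eh=\int hf$. Inner products and norms refer to the real space $L^2=L^2(f)$, and $(h_1\otimes h_2)(x,y)=h_1(x)h_2(y)$.

For $0<\mu\le1$, let $H_\mu$ be the span of the eigenfunctions of $P$ with eigenvalue $\pm\mu$. It is finite-dimensional, and possibly zero. Let $\Pi_\mu$ denote both the orthogonal projection onto $H_\mu$ and its kernel. The space $H_1$ consists of the constants.

Put $k_m(x,y)=g_m(y|x)/f(y)$. For almost every $x$, as $m\to\infty$ through even values,
$$
k_m(x,\cdot)\sim\sum_\mu\mu^m\Pi_\mu(x,\cdot).\tag{5.1}
$$
This means that, for each $\nu>0$, the finitely many terms with $\mu\ge\nu$ leave a remainder of norm $o(\nu^m)$. Indeed, that norm is at most $\nu_0^{m-1}\|k_1(x,\cdot)\|$ for some $\nu_0<\nu$.

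Fix such an $x$, and let $m$ run through the even horizons at which the forecast is symmetric, with centre $c_m$. The forecasts converge to $f$ in $L^1(dy)$, and $c_m$ is a median of the $m$th forecast. Move the unique median of $f$ to zero. Then $c_m\to0$ and $f$ is even.

Let $h^+$ and $h^-$ be the even and odd parts of $h$, and put $\hat h(t)=\int e^{ity}h(y)f(y)\,dy$. For kernels, these operations act on the second argument.

If $h,h_1\in L^2$ and $\hat h_1=it\hat h$, we write $h_1=\delta h$. In that case $hf$ is absolutely continuous and $\delta h=-(hf)'/f$. For locally absolutely continuous $a$ with $a,a'\in L^2$,
$$
\langle\delta h,a\rangle=\langle h,a'\rangle,\tag{5.2}
$$
because $ahf$ and its derivative are both integrable.

Symmetry gives $\widehat{k_m^-}=i\tan(tc_m)\widehat{k_m^+}$ for each fixed $t$ and all large $m$ in our sequence. Solving this at one $t\ne0$ with $\hat1(t)\ne0$, and using (5.1), yields an expansion
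$$
c_m\sim\sum_\nu\nu^m\gamma_\nu(x).
$$
Here $\nu$ ranges over finite products of the $\mu<1$ with $H_\mu\ne\{0\}$. Only finitely many such products exceed any positive number. Set $\gamma_\nu=0$ for all other $\nu$.

Coefficients of such expansions are unique along any infinite sequence. Hence, for almost every $x$ and all $t$ and $\nu$,
$$
\widehat{\Pi_\nu^-}=it\sum_{\nu_1\mu=\nu}\gamma_{\nu_1}\widehat{\Pi_\mu^+}-\frac{(it)^3}{3}\sum_{\nu_1\nu_2\nu_3\mu=\nu}\gamma_{\nu_1}\gamma_{\nu_2}\gamma_{\nu_3}\widehat{\Pi_\mu^+}+\cdots.\tag{5.3}
$$
The sum is finite, and the omitted terms have at least five factors $\gamma$. In identities of this kind, functions without hats are evaluated at $x$.

We repeatedly use the observation that any real-linear functional in $t$, applied to the left side of (5.3), produces a member of $H_\nu$.

**LEMMA 1** *Suppose that*
$$
\widehat{\Pi_\nu^-}=\sum_jA_j\,it\hat h_j+\sum_kB_k\hat w_k ,
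$$
*where the sums are finite, the $h_j\in L^2$ are even, the $w_k\in L^2$ are odd and orthogonal to $H_\nu$, and the functions $it\hat h_j,\hat w_k$ are linearly independent. Then $A_j,B_k\in H_\nu$.*

*Suppose also that the $A_j$ are odd and linearly independent, with inverse Gram matrix $S$. Then $\delta h_j$ exists,*
$$
\delta h_j-\sum_iS_{ji}A_i\in\operatorname{span}\{w_k\},
$$
*and the $A_j$ span the odd members of $H_\nu$.*

*Proof* The first claim follows from the observation above. Put $A_j^*=\sum_iS_{ji}A_i$, an odd member of $H_\nu$. Taking the inner product with it in $x$ gives
$$
\widehat{A_j^*}=it\hat h_j+\sum_k\langle B_k,A_j^*\rangle\hat w_k ,
$$
which is the second claim. Now $\Pi_\nu^-=\sum A_j\otimes\delta h_j+\sum B_k\otimes w_k$. Applying this kernel to an odd $h\in H_\nu$ gives $h=\sum\langle\delta h_j,h\rangle A_j$. ∎

### 5.2 The Leading Eigenfunctions

If every $H_\mu$ consists of even functions, then $k_1(x,\cdot)$ is even and (i) holds. Otherwise, let $\lambda<1$ be the largest $\mu$ for which $H_\mu$ contains a function that is not even. Then $c_m=O(\lambda^m)$, so $\gamma_\nu=0$ for $\nu>\lambda$.

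**LEMMA 2** *The score $\psi=\delta1=-f'/f$ exists and belongs to $H_\lambda$. After rescaling the chain so that $\|\psi\|=1$, we have $\gamma_\lambda=\psi$. All members of $H_\lambda$ orthogonal to $\psi$ are even.*

*Proof* At $\nu=\lambda$, equation (5.3) reads $\widehat{\Pi_\lambda^-}=\gamma_\lambda\,it\hat1$. The left side is not almost everywhere zero, so $\psi$ exists. Rescale so that $\|\psi\|=1$, and put $w=\gamma_\lambda$. Then $\Pi_\lambda^-=w\otimes\psi$. It follows that $w=\Pi_\lambda\psi\ne0$, and that $h^-=\langle h,w\rangle\psi$ for $h\in H_\lambda$.

For $\nu>\lambda^3$, only the first sum in (5.3) is present. Given an even $h\in L^2$, apply a linear functional that sends $it\hat a$ to $\langle a,h\rangle$. One exists because $a\mapsto it\hat a$ is injective. We obtain
$$
\sum_\mu\gamma_{\nu/\mu}\,\Pi_\mu h\in H_\nu\qquad(\nu>\lambda^3,\ h\text{ even}).\tag{5.4}
$$

Take $\nu=\lambda^2$ and $h=w^+$. Only $\mu\ge\lambda$ contribute. For these $\mu$, the members of $H_\mu$ orthogonal to $w$ are even, and hence orthogonal to $w^+$. Thus (5.4) says that $\|w^+\|^2w^2\in H_{\lambda^2}$. Members of this space have mean zero, so $w^+=0$. Therefore $\psi\in H_\lambda$ and $w=\psi$. ∎

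Put $\ell=-\log f$ and $q=\psi^2$. Then $\ell'=\psi$, $\mathrm Eq=1$ and $\delta h=\psi h-h'$. We write $Dh=h_1$ to mean $h'=\psi h_1$.

We do not yet know that $\psi\ne0$ almost everywhere. At almost every $x$ with $\psi(x)=0$, however, all the $\gamma_\nu(x)$ vanish. Indeed, at the largest $\nu$ with $\gamma_\nu(x)\neq0$, equation (5.3) would give $\gamma_\nu(x)=(\Pi_\nu\psi)(x)=0$. Consequently
$$
N_\mu=\{h\in H_\mu: h\text{ is even and }\psi h=0\}
$$
contributes nothing to (5.3).

Let $V_\mu$ consist of the even members of $H_\mu$ orthogonal to $N_\mu$. Multiplication by $\psi$ is injective on $V_\mu$. Call $\mu<1$ **active** if the orthogonal complement of $N_\mu$ in $H_\mu$ contains a function that is not odd. Only $\mu=1$ and active $\mu$ contribute to the right side of (5.3).

Let $\mu_1$ be the largest active value, or zero if there is none. For $\max(\lambda\mu_1,\lambda^3)<\nu<\lambda$, equation (5.3) reads $\Pi_\nu^-=\gamma_\nu\otimes\psi$. Since $H_\nu\perp\psi$,
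$$
\gamma_\nu=0\ \text{ and }\ H_\nu\text{ consists of even functions, for }\max(\lambda\mu_1,\lambda^3)<\nu<\lambda.\tag{5.5}
$$

**LEMMA 3** *At most one $\mu>\lambda^2$ is active. If there is one, then $\mu\le\lambda$ and $V_\mu$ is spanned by a unit vector $v$. Moreover, $\psi v\in H_{\lambda\mu}$, and there are constants $\kappa$ and $b\ne0$ such that*
$$
Dv=\kappa v+b,\qquad \mathrm E(qv)=0,\qquad(1-\kappa)\mathrm E(qv^2)=1,
$$
$$
\gamma_{\lambda\mu}=b\psi v,\qquad\Pi_{\lambda\mu}^-=(1-\kappa)\,\psi v\otimes\psi v.
$$

*Proof* Suppose that $\mu=\mu_1>\lambda^2$. By Lemma 2 and (5.5), $H_\mu$ is the sum of its even and odd subspaces. With an orthonormal basis $\{h_j\}$ of $V_\mu$, equation (5.3) gives
$$
\widehat{\Pi_{\lambda\mu}^-}=\gamma_{\lambda\mu}\hat\psi+\sum_j\psi h_j\,it\hat h_j.\tag{5.6}
$$
Apply Lemma 1, choosing the basis so that $S$ is diagonal. Each basis vector $v$ has $\psi v\in H_{\lambda\mu}$, whence $\mathrm E(qv)=0$. It also satisfies
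$$
\delta v=(1-\kappa)\psi v-b\psi,\qquad 1-\kappa=1/\mathrm E(qv^2),
$$
for some constant $b$.

Thus $Dv=\kappa v+b$, and so $\kappa v+b=Ce^{\kappa\ell}$. We have $C\ne0$ because $v$ is not constant. Hence $v$ is a strictly monotone function of $\ell$, and taking means shows that $b\ne0$.

Two strictly monotone functions of the same non-degenerate random variable have non-zero covariance. So $V_\mu$ is one-dimensional. The formulae for $\gamma_{\lambda\mu}$ and $\Pi^-_{\lambda\mu}$ follow from (5.6) and $\Pi_{\lambda\mu}\psi=0$.

If $\mu>\lambda$, use (5.4) with $h=v$ and $\nu=\lambda\mu^2$. It gives $b\psi v^2\in H_\nu$. Orthogonality to $\psi$ then gives $\mathrm E(qv^2)=0$, a contradiction. Hence $\mu_1\le\lambda$.

Finally, suppose that the next active value $\mu_2$ also exceeds $\lambda^2$. Both $\mu_2$ and $\lambda\mu_2/\mu_1$ lie in $(\lambda^2,\lambda)$. By (5.5), $H_{\mu_2}$ is even and $\gamma_{\lambda\mu_2/\mu_1}=0$. Therefore (5.6) also holds for $\mu=\mu_2$. It produces a strictly monotone function of $\ell$ orthogonal to $v$, which is impossible. ∎

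If no $\mu>\lambda^2$ is active, put $v=0$ and $b=0$, and omit the terms involving $v$ below.

### 5.3 The Third-Order Identity

**LEMMA 4** *If $v\ne0$, then $v\in H_\lambda$. The function $u=\delta\psi=q-\psi'$ exists and equals $bv+r$, where $r\in V_{\lambda^2}$ and $\|r\|^2=2$. The number $K=\mathrm Eq^2$ satisfies*
$$
3/2\le K\le3,\tag{5.7}
$$
*and $K$ is an endpoint exactly when $q\in\operatorname{span}\{1,r\}$, in which case $q=1+Kr/3$. If $v\neq0$, then $\kappa=1-3/K$.*

*Put $\zeta=3r-2q$ and $\beta=2K/3-2$. The orthogonal complement of $r$ in $V_{\lambda^2}$ has an orthonormal basis $v_1,\dots,v_n$, with $n\ge0$, whose members are orthogonal to $q$ and for which*
$$
\begin{aligned}
Dq&=2(q-r-bv),\\
Dr&=r-\alpha\zeta-6\textstyle\sum_id_iv_i-\beta-b_0v,\\
Dv_i&=\kappa_iv_i-d_i\zeta-b_iv,
\end{aligned}\tag{5.8}
$$
*with real constants $\alpha,d_i,\kappa_i,b_0,b_i$. All these functions are real analytic in $y$. If $v\ne0$, then also*
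$$
v^2-q/3\in\operatorname{span}\{\zeta,v_1,\dots,v_n\}.\tag{5.9}
$$

*Proof* By (5.5) and Lemma 3, $H_{\lambda^2}$ is the sum of its even and odd subspaces. For an orthonormal basis $\{h_j\}$ of $V_{\lambda^2}$, equation (5.3) gives
$$
\widehat{\Pi_{\lambda^3}^-}=\gamma_{\lambda^3}\hat\psi+\gamma_{\lambda^3/\mu_1}v\,it\hat v+\sum_j\psi h_j\,it\hat h_j-\tfrac13\psi^3(it)^3\hat1 .\tag{5.10}
$$
We cannot have $\psi^3\in H_{\lambda^3}$, since $\psi^3$ is not orthogonal to $\psi$. So $(it)^3\hat1$ is a linear combination of the other functions of $t$ on the right.

Divide that relation by $it$, and let $t\to0$ to see that the coefficient of $\hat 1$ vanishes. Thus $u=\delta\psi$ exists and lies in $\operatorname{span}\{v\}\oplus V_{\lambda^2}$. By (5.2), $\langle u,v\rangle=\langle\psi,v'\rangle=b$, so $u=bv+r$ with $r\in V_{\lambda^2}$.

If $\lambda^2<\mu_1<\lambda$, then $\gamma_{\lambda^3/\mu_1}=0$ by (5.5). The coefficient of $it\hat v$ in (5.10) is then $-b\psi^3/3$, which again puts $\psi^3$ in $H_{\lambda^3}$. Hence $\mu_1=\lambda$ whenever $v\ne0$.

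We next check that $K<\infty$, a fact related to an inequality of Lions and Villani (1995). The function $\psi$ is odd and locally absolutely continuous, and
$$
(\psi^3f)'=(2q^2-3qu)f.\tag{5.11}
$$
Suppose that $G(y)=\int_0^yq^2f$ is unbounded. For large $y$, (5.11) gives $\psi^3f\ge2G-3\|u\|G^{1/2}\ge G$. Since $f'$ is integrable, $f$ is bounded, and so
$$
G'=(\psi^3f)^{4/3}f^{-1/3}\ge cG^{4/3}
$$
for some $c>0$. This forces $G$ to become infinite at a finite $y$, which is impossible.

Integrating (5.11) now gives $\langle q,r\rangle=\langle q,u\rangle=2K/3$. In particular $r\ne0$. For any orthonormal basis $\{v_i\}$ of its complement in $V_{\lambda^2}$, equation (5.10) becomes
$$
\widehat{\Pi_{\lambda^3}^-}=\gamma_{\lambda^3}\hat\psi+b\psi\Big(v^2-\frac q3\Big)it\hat v+\psi\Big(\frac r{\|r\|^2}-\frac q3\Big)it\hat r+\sum_i\psi v_i\,it\hat v_i .
$$
Apply Lemma 1, taking the $w_k$ to be $\psi$ and $\delta v\in H_\lambda+H_{\lambda^2}$. Each coefficient lies in $H_{\lambda^3}$, so it is orthogonal to $\psi$. This gives $\|r\|^2=2$ and $\langle q,v_i\rangle=0$. If $v\ne0$, it also gives $\mathrm E(qv^2)=K/3$, whence $\kappa=1-3/K$.

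Bessel's inequality for $q$ against $1$ and $r$ reads $K\ge1+2K^2/9$. This is (5.7), with the stated case of equality.

The coefficient of $it\hat r$ is $\psi\zeta/6$. To see that $\psi\zeta,\psi v_1,\dots,\psi v_n$ are independent, suppose that $\psi(a\zeta+\sum a_iv_i)=0$. The function $u=q-\psi'$ vanishes almost everywhere on $\{\psi=0\}$, so
$$
0=\Big\langle a\zeta+\sum a_iv_i,\,u\Big\rangle=a(6-4K/3).
$$
Thus $a=0$. Then every $a_i=0$, by the definition of $V_{\lambda^2}$.

The second part of Lemma 1 now applies, with $A_0=\psi\zeta/6$ and $A_i=\psi v_i$. Rotate the $v_i$ so that $(S_{ij})_{i,j\ge1}$ is diagonal, and put $\alpha=S_{00}/6$, $d_i=S_{0i}/6$ and $\kappa_i=1-S_{ii}$. Then
$$
\delta r=\psi\Big(\alpha\zeta+6\sum d_iv_i+\langle\delta r,\psi\rangle+b_0v\Big),
$$
$$
\delta v_i=\psi\big(d_i\zeta+(1-\kappa_i)v_i+\langle\delta v_i,\psi\rangle+b_iv\big).
$$
By (5.2), $\langle\delta r,\psi\rangle=\langle r,q-u\rangle=\beta$ and $\langle\delta v_i,\psi\rangle=\langle v_i,q-u\rangle=0$. Together with $q'=2\psi\psi'$, this proves (5.8).

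Since $\psi'=\psi^2-r-bv$, the vector $(\psi,v,r,v_1,\dots,v_n)$ solves an autonomous polynomial system of differential equations in $y$. It is therefore real analytic, and the zeros of $\psi$ are isolated. The last assertion of Lemma 1, divided by $\psi$, gives (5.9). ∎

### 5.4 The Marginal Density

**LEMMA 5** *Either $K=3/2$ or $K=3$.*

*Proof* Suppose not. Then $\beta<0$, and $1,q,r$ are linearly independent. They are also orthogonal to $v$ and the $v_i$.

*The case $v\ne0$.* Put $W=\operatorname{span}\{q,r,v,v_1,\dots,v_n\}$, so that $1\notin W$. Taking means in (5.9) shows that the coefficient of $\zeta$ is $-1/3$. Thus
$$
v^2=q-r+\sum a_iv_i .
$$
Apply $D$. The left side gives $2\kappa v^2+2bv\in W$. By (5.8), the right side gives a member of $\beta+W$. This contradicts $\beta\ne0$.

*The case $v=0$.* The space $\mathcal S=\operatorname{span}\{1,q,r,v_1,\dots,v_n\}$ has dimension $n+3$ and is invariant under $D$. Solving the linear system (5.8) shows that its members are exponential polynomials in $\ell$, on which $D$ acts as $d/d\ell$.

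Since $f\to0$ at infinity, the range of $\ell$ is a half-line $[\ell_0,\infty)$. On it $q\ge0$. At a zero of $q$ in $(\ell_0,\infty)$ we would also have $Dq=0$, so that $\psi=\psi'=0$. This is a rest point of the autonomous system, and uniqueness would force $\psi\equiv0$. Hence $d\ell/dy=q(\ell)^{1/2}>0$ for large $y$. As $\ell$ is finite on the whole line,
$$
\int^\infty q(\ell)^{-1/2}\,d\ell=\infty.\tag{5.12}
$$
We contradict this by locating the exponents of $q$.

No non-zero combination of the $v_i$ is a multiple of $e^{a\ell}$ with $a$ real, because it has mean zero. By (5.8), the $d_i$ are therefore non-zero and the $\kappa_i$ are distinct.

The smallest $D$-invariant space containing $1$ and $q$ contains $r$, and then $\sum_i\kappa_i^jd_iv_i$ for all $j\ge0$. By the Vandermonde determinant it equals $\mathcal S$. So the non-zero exponents occurring in $q$ are exactly the non-zero eigenvalues of $D$ on $\mathcal S$.

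Eliminating the $v_i$ from (5.8) shows that the characteristic polynomial of $D$, modulo constants, is
$$
\chi(s)=\Big\{(s-1)(s-2)+(3s-2)\Big(\alpha+\sum_i\frac{6d_i^2}{\kappa_i-s}\Big)\Big\}\prod_i(s-\kappa_i).
$$
It has degree $n+2$ and equals $(3s-2)F(s)\prod_i(s-\kappa_i)$, where
$$
F(s)=\alpha-\frac79+\frac s3+\sum_i\frac{6d_i^2}{\kappa_i-s}-\frac{4/27}{2/3-s}.
$$
Roots of $\chi$ other than $2/3$ are zeros of $F$, with the same multiplicities. We need three facts.

1. *There is at most one pair of non-real roots, counted with multiplicity.* The $\kappa_i$ cut the line into $n+1$ intervals. On each interval whose closure avoids $2/3$, the function $F$ runs from $-\infty$ to $+\infty$. If some $\kappa_i$ equals $2/3$, then $2/3$ is itself a root. In either case there are at least $n$ real roots.

2. *Non-real roots have positive real part.* For non-real $s$,
$$
\frac{\operatorname{Im}F(s)}{\operatorname{Im}s}=\frac13+\sum_i\frac{6d_i^2}{|\kappa_i-s|^2}-\frac{4/27}{|2/3-s|^2},\tag{5.13}
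$$
which is positive if $\operatorname{Re}s\le0$.

3. *Some root has positive real part.* For real $s$, the right side of (5.13) equals $F'(s)$. It is positive for $s\le0$ away from the poles, except when $s=0$ and $n=0$. So at most $n+1$ roots, counted with multiplicity, lie in $(-\infty,0]$, unless $n=0$ and $F(0)=\alpha-1=0$. In that exceptional case the equation $\delta r=\psi(\zeta+\beta)$ reduces to $\psi''=\beta\psi$. Since $\beta<0$, this makes $\ell$ bounded, which is impossible.

If all the roots are real, then $q$ grows at least exponentially, contradicting (5.12). Otherwise we can write
$$
q(\ell)=q_1(\ell)+ae^{s_0\ell}\{1+\cos(\omega\ell+\varphi)\},\qquad a,s_0,\omega>0,
$$
where $q_1$ is an exponential polynomial with real exponents. It is positive at all large $\ell$ where the cosine equals $-1$. Having real exponents, it therefore satisfies $q_1(\ell)\ge e^{-C\ell}$ for large $\ell$.

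Use the inequality $x+y\ge x^\epsilon y^{1-\epsilon}$ with a small $\epsilon>0$. For some $c>0$ and all large $\ell$, it gives
$$
q(\ell)^{-1/2}\le C'e^{-c\ell}\{1+\cos(\omega\ell+\varphi)\}^{-(1-\epsilon)/2}.
$$
The last factor is integrable over a period. This again contradicts (5.12). ∎

**LEMMA 6** *The density $f$ is normal, hyperbolic secant or Cauchy. Let $P_0$ be the transition operator of the chain of Section 2.1 with $\rho=\lambda$, scaled to have marginal $f$. Then $P_0\psi=\lambda\psi$, $P_0v=\lambda v$ and $P_0r=\lambda^2r$.*

*Proof* We have $q=1+Kr/3$, $\psi'=q-r-bv$ and $\psi(0)=0$. There are four cases.

If $v=0$ and $K=3$, then $\psi'=1$. So $f$ is normal, $\psi=y$ and $r=y^2-1$.

If $v=0$ and $K=3/2$, then $\psi'=2-\psi^2$. So $\psi=\sqrt2\tanh(\sqrt2y)$ and $f$ is hyperbolic secant. In the notation of Section 2.1, $\psi=-\sqrt2\cos\theta$ and $r=2\cos2\theta$.

If $v\ne0$ and $K=3$, then $\kappa=0$, $\psi'=1-bv$ and $v'=b\psi$. Thus $\psi''=-b^2\psi$ and $\ell$ is bounded, which is impossible.

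If $v\ne0$ and $K=3/2$, then $\kappa=-1$. Choose the sign of $v$ so that $b>0$. From $Dv=b-v$ and $Dq=4-2q-2bv$ we obtain
$$
D(q+v^2-2)=-2(q+v^2-2).
$$
So $q+v^2-2$ is a multiple of $f^2$. It has mean zero, and hence vanishes.

Write $\psi=\sqrt2\sin\theta$ and $v=-\sqrt2\cos\theta$, with $\theta$ a continuous function of $y$. The differential equations give
$$
\theta'=b-v=b+\sqrt2\cos\theta .
$$
By the proof of Lemma 3, $b-v$ is a positive multiple of $f$. Therefore $\theta(X_0)$ is uniform on a bounded interval. The function $b+\sqrt2\cos\theta$ is positive inside this interval and vanishes at its ends. Modulo $2\pi$, the interval is thus $(-\theta_0,\theta_0)$, with $0<\theta_0\le\pi$.

Now $\mathrm Ev=0$ gives $\theta_0=\pi$, and so $b=\sqrt2$. Solving for $\theta$ gives $\tan(\theta/2)=\sqrt2y$. Hence $f$ is Cauchy and $r=-2\cos2\theta$. ∎

### 5.5 The Transition Density

Let $\Pi_\mu^0$ and $\gamma_\nu^0$ be the coefficients belonging to $P_0$. They satisfy (5.3), and $\gamma_\lambda^0=\psi$ by Lemma 2.

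**LEMMA 7** *Let $A_\mu$ be the finite-rank coefficient kernels of an expansion of the form (5.1), with $A_1=1$. Suppose that they satisfy (5.3) with $\gamma_\lambda=\psi$ and $\gamma_\nu=0$ for $\nu>\lambda$. Put $\Delta_\nu=A_\nu-\Pi_\nu^0$, and suppose that $\Delta_\nu\psi=0$ for every $\nu$. If $\mu$ is the largest index with $\Delta_\mu\ne0$, then $\Delta_\mu^-=0$ and*
$$
\widehat{\Delta_{\lambda\mu}^-}=(\gamma_{\lambda\mu}-\gamma^0_{\lambda\mu})\hat\psi+\psi\,it\,\widehat{\Delta_\mu}.\tag{5.14}
$$

*Proof* Subtract the two versions of (5.3), and argue downwards through the finitely many relevant $\nu>\lambda\mu$. Apart from $\gamma_\nu\hat\psi$, each term on the right involves only $\gamma_{\nu'}$ with $\nu'>\nu$, and kernels with index at least $\nu/\lambda>\mu$. By induction these terms cancel, leaving
$$
\Delta_\nu^-=(\gamma_\nu-\gamma_\nu^0)\otimes\psi .
$$
Since $\Delta_\nu\psi=0$, both sides vanish. In particular $\Delta_\mu^-=0$. At $\nu=\lambda\mu$, only the two terms in (5.14) remain. ∎

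*Proof of (c)* We first show that $\Pi_\mu=\Pi_\mu^0$ for every $\mu$. Suppose not, and apply Lemma 7 with $A_\mu=\Pi_\mu$.

By Lemma 6, every $\Delta_\nu$ annihilates $1$, $\psi$ and $u$. The kernel $\Delta_\mu$ is symmetric and even, so
$$
\Delta_\mu=\sum_ia_i\,h_i\otimes h_i ,\qquad a_i\ne0,
$$
where the $h_i$ are orthonormal, even, and orthogonal to $1$ and $u$. The argument of Lemma 1, applied to (5.14), shows that $\psi h_i\in L^2$ and that $\delta h_i$ exists. Using $\Delta_{\lambda\mu}\psi=0$, we get
$$
\Delta_{\lambda\mu}^-=\sum_ia_i\,\psi h_i\otimes\big(\delta h_i-\langle\delta h_i,\psi\rangle\psi\big).
$$
This kernel is odd in both arguments. It is therefore the odd–odd part of the symmetric kernel $\Delta_{\lambda\mu}$, and is itself symmetric. As the $\psi h_i$ are independent, it follows that $\delta h_i\in\operatorname{span}\{\psi,\psi h_j\}$. In other words, $Dh_i\in\operatorname{span}\{1,h_j\}$.

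So $\operatorname{span}\{Dh_i\}$ is a non-zero, finite-dimensional, $D$-invariant subspace of $L^2$. It is orthogonal to $q$, because (5.2) gives
$$
\langle q,Dh_i\rangle=\langle\psi,h_i'\rangle=\langle u,h_i\rangle=0 .
$$
Its complexification contains an eigenfunction $e^{s\ell}$ of $D$. Square integrability gives $\operatorname{Re}s<1/2$, and orthogonality gives $\mathrm E(qe^{s\ell})=0$.

Up to a non-zero factor, this expectation in the three cases equals
$$
\begin{aligned}
\int y^2e^{-(1-s)y^2/2}\,dy&=\sqrt{2\pi}\,(1-s)^{-3/2},\\
\int\tanh^2y\,(\cosh y)^{s-1}\,dy&=B\big(\tfrac32,\tfrac{1-s}2\big),\\
\int y^2(1+y^2)^{s-3}\,dy&=B\big(\tfrac32,\tfrac32-s\big).
\end{aligned}
$$
None of these vanishes, since the beta function has no zeros when both arguments have positive real part. This contradiction proves that $|P|=P_0$.

It remains to determine the signs of the eigenvalues. Write $P=JP_0$, where $J$ is symmetric and orthogonal on each $H_{\lambda^k}$. On $H_\lambda$ it is plus or minus the identity or, in the Cauchy case, possibly a reflection. So there is an admissible involution $\sigma$ with $Jh=h\circ\sigma$ for $h\in H_\lambda$.

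Put $\tilde Jh=(Jh)\circ\sigma$. This operator is orthogonal on each $H_{\lambda^k}$ and is the identity on $H_1$ and $H_\lambda$. For odd $m$, the kernel $k_m(\sigma x,y)$ has an expansion (5.1) in which the coefficient $A_{\lambda^k}$ is the kernel of $\tilde J$ on $H_{\lambda^k}$. By symmetry at infinitely many odd horizons, these coefficients satisfy (5.3) and the other hypotheses of Lemma 7.

Suppose that $k\ge2$ is the least index for which $\tilde J$ is not the identity on $H_{\lambda^k}$. By Lemma 7, $\tilde J$ fixes the odd members of this space. Its even members form a space of dimension at most one. Hence $\Delta_{\lambda^k}=-2h\otimes h$ for an even unit vector $h\in H_{\lambda^k}$. Since $\hat\psi$ and $it\hat h$ are independent, (5.14) gives $\psi h\in H_{\lambda^{k+1}}$.

In the three cases, $\psi h$ is a multiple of
$$
y\,\mathrm{He}_k(y),\qquad\cos\theta\cos k\theta,\qquad\sin\theta\cos k\theta,
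$$
where $\mathrm{He}_k$ is the $k$th Hermite polynomial. Each has a non-zero component in $H_{\lambda^{k-1}}$, a contradiction.

Thus $\tilde J$ is the identity on every $H_{\lambda^k}$. These spaces span $L^2$, so $Ph=(P_0h)\circ\sigma$ for all $h$. This is (ii). ∎
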